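# How fast can the collapse of a volatility bubble be detected?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real-time detection of the end of an explosive GARCH(1,1) regime. The problem has a threshold which is not the stationarity boundary: the new Lyapunov exponent $\gamma_A$ must be compared with the logarithm of the old coefficient $\beta_0$. When $\gamma_A\le\log\beta_0$, the CUSUM of the quasi-scores grows quadratically, and over a horizon $n$ its unweighted version has a delay of order $n^{1/4}$ rather than $n^{1/2}$. At the threshold, the rescaled delay has a universal limit given by the lengths of Brownian excursions. We then find the best delay distribution that any monitoring scheme can achieve. It is asymptotically normal around a multiple of $(\log n)^{1/2}$ when $\gamma_A<\log\beta_0$, and it is a random multiple of $(\log n)^{2/3}$ at the threshold. A single recursive detector attains both limits without knowledge of the parameters or of the innovation density. Finally, we show that such collapses of nonstationary volatility are the only changes in a GARCH(1,1) model which can be detected in less than logarithmic time.

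## 1. Introduction

The econometrics of bubbles is concerned with their end as well as with their start; see Phillips et al. (2011) and Phillips and Shi (2018) for autoregressions, and Horváth and Trapani (2023) for random coefficient models. A more recent literature considers bubbles in *volatility*, modelled as explosive regimes of a GARCH sequence. Ex-post tests are developed by Richter et al. (2023) and Horváth and Wang (2024). For online detection, Horváth, Trapani and Wang (2024, HTW henceforth) build on Chu et al. (1996) and Berkes et al. (2004). They monitor a weighted CUSUM of quasi-scores for $n$ periods after a training sample of size $m\gg n$, and its null distribution is the same for stationary and for explosive training data. As in Aue and Horváth (2004) and Aue et al. (2015), their analysis of the delay rests on a linear drift in the CUSUM. When the new parameters are stationary, the drift is computed under the new stationary law.

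However, an explosive training sample leaves the variance at a level which is exponential in $m$. The return to stationarity takes a time proportional to $m$, and so it outlasts the monitoring horizon. All that the monitor ever sees is the descent. In this paper, we ask how quickly this descent can be detected.

The answer depends on two rates. The fitted variance cannot shrink faster than by the factor $\beta_0$ per period, whereas the true variance changes by a typical factor $e^{\gamma_A}$. If
$$\mu=\log\beta_0-\gamma_A$$
is negative, the fitted variance keeps up with the true one. If $\mu>0$, it lags further and further behind. If $\mu=0$, the logarithm of their ratio behaves as a reflected random walk.

We make three contributions. First, we derive the limiting distribution of the delay of the HTW schemes when $\mu\ge0$, and in a window around $\mu=0$. Both the rate and the law differ from those in Theorem 3.3 of HTW, which therefore does not hold for these alternatives. Second, we obtain a bound on the whole delay distribution of an arbitrary scheme, and we construct a feasible scheme which attains it. Third, we characterise the changes which can be detected with delay $o(\log n)$. With $\eta$ denoting the weight exponent, the orders of the delays are as follows.

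| | $\mu<0$ | $\mu=0$ | $\mu>0$ |
|---|---|---|---|
| Score CUSUM, early break | at least $n^{\frac{1-\eta}{2-\eta}}$ | $n^{\frac{1-\eta}{4-\eta}}$, random factor | $n^{\frac{1-\eta}{4-\eta}}$, bounded fluctuations |
| Best scheme, typical break date | at least $\log n$ | $(\log n)^{2/3}$, random factor | $2(\mu^{-1}\log n)^{1/2}$ |

Logarithmic lower bounds on delays go back to Lorden (1971), and we use the change of measure argument of Lai (1998). The general theory for dependent data assumes that the log likelihood ratio grows linearly (Lai, 1998; Pergamenchtchikov and Tartakovsky, 2018). Liang et al. (2023) obtain first order optimality under nonlinear growth, provided that the normalised log likelihood ratio converges to a constant. That condition fails at our threshold, and for $\mu>0$ our result includes the second order term. Delays for a change in the opposite direction, towards mild nonstationarity in a linear model, are studied by Horváth et al. (2020).

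Some of our tools also have precedents. The ratio of fitted to true variance is central to Jensen and Rahbek (2004) and Francq and Zakoïan (2012), and in the latter the condition $\beta<e^\gamma$ gives it a stationary limit. The link between divergent affine recursions and extremes of random walks appears in Hitczenko and Wesołowski (2011). Localisation at the minimum of a random walk is familiar from Sinai (1982).

Section 2 sets out the model and the schemes, Section 3 contains the results, and Section 4 concludes. Lemmas and proofs are in Appendices A and B.

NOTATION. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. We write $\Rightarrow$ for convergence in distribution, $\|\cdot\|$ for the Euclidean norm, and $\nabla$ for the gradient in $(\alpha,\beta)$. The constant $C$ may change from line to line. $W$, $W_1$ and $W_2$ are independent standard Wiener processes, and $\mathbf W=(W_1,W_2)^\top$. Results of HTW are numbered as in the arXiv version.

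## 2. Model, assumptions, and monitoring schemes

### 2.1. Model, assumptions and hypotheses

Let $\sigma_0^2>0$ be a constant, and let
$$y_i=\sigma_i\epsilon_i\quad(i\ge0),\qquad \sigma_i^2=\omega_i+\alpha_iy_{i-1}^2+\beta_i\sigma_{i-1}^2\quad(i\ge1).$$
Under $H_0$, $(\omega_i,\alpha_i,\beta_i)=\theta_0=(\omega_0,\alpha_0,\beta_0)$ for all $i$. Under $H_A$, this holds for $i\le\nu=m+k^*$, where $1\le k^*<n$ may depend on $m$, and the parameter equals $\theta_A=(\omega_A,\alpha_A,\beta_A)$ for $i>\nu$.

**Assumption 2.1.** $\theta_0$ is interior to a compact box $\Theta\subset(0,\infty)^3$, and $\theta_A\in(0,\infty)^3$.

**Assumption 2.2.** The $\epsilon_i$, $i\in\mathbb Z$, are i.i.d. with $E\epsilon_0=0$, $E\epsilon_0^2=1$, $0<\operatorname{var}(\epsilon_0^2)<\infty$ and $E(\log\epsilon_0^2)^2<\infty$.

**Assumption 2.3.** $n\to\infty$ and $n/m\to0$.

These three assumptions are in force throughout. The next one is not needed for the score CUSUM. It covers Gaussian and Student's $t$ errors.

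**Assumption 2.4.** $\epsilon_0$ has a density $f$ with $c_0e^{-c_1x^2}\le f(x)\le c_2$ for some positive $c_0,c_1,c_2$.

We write
$$\gamma_0=E\log(\alpha_0\epsilon_0^2+\beta_0),\qquad \gamma_A=E\log(\alpha_A\epsilon_0^2+\beta_A),\qquad \varsigma^2=\operatorname{var}\log(\alpha_A\epsilon_0^2+\beta_A),$$
and $\mu=\log\beta_0-\gamma_A$. The training regime is stationary if $\gamma_0<0$ and explosive if $\gamma_0>0$ (Nelson, 1990). By Jensen's inequality,
$$\alpha_A+\beta_A\le\beta_0\quad\text{implies}\quad\mu>0.\tag{2.1}$$

### 2.2. Estimation and monitoring schemes

Starting from a constant $h_0>0$, define $h_i(\theta)=\omega+\alpha y_{i-1}^2+\beta h_{i-1}(\theta)$. As in Section A.1 of HTW, this recursion runs through both the training and the monitoring period. The estimator $\hat\theta=(\hat\omega,\hat\alpha,\hat\beta)$ minimises $\sum_{i=1}^m\{\log h_i(\theta)+y_i^2/h_i(\theta)\}$ over $\Theta$. Francq and Zakoïan (2012; see also 2013, Theorem 3.1) prove that
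$$|\hat\alpha-\alpha_0|+|\hat\beta-\beta_0|=O_P(m^{-1/2})\tag{2.2}$$
if $\gamma_0>0$, and also if $\gamma_0<0$ and $\beta<1$ on $\Theta$. We use no other property of $\hat\theta$.

The scores, their CUSUM and their sample covariance are
$$\mathbf s_i=\Big(1-\frac{y_i^2}{h_i(\hat\theta)}\Big)\nabla\log h_i(\hat\theta),\qquad \mathbf r_{m,k}=\sum_{i=m+1}^{m+k}\mathbf s_i,\qquad \hat{\mathbf D}=\frac1m\sum_{i=1}^m\mathbf s_i\mathbf s_i^\top .$$
HTW compare the detector $\mathcal D_m(k)=\mathbf r_{m,k}^\top\hat{\mathbf D}^{-1}\mathbf r_{m,k}$ with the boundaries
$$g_m(k)=cn(k/n)^\eta\quad(0\le\eta<1),\qquad \bar g_m(k)=cr(k/r)^\eta\quad(\eta>1),$$
where $c>0$, $r\to\infty$ and $r/n\to0$. The stopping time $\tau_m$ is the first $k\ge1$ with $\mathcal D_m(k)\ge g_m(k)$. The Rényi stopping time $\bar\tau_m$ is the first $k\ge r$ with $\mathcal D_m(k)\ge\bar g_m(k)$. Every stopping time is set to $n$ if there is no alarm before $n$.

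We also propose a detector of the Page (1954) type, which accumulates evidence from small residuals. With $L=\log n$ and $\mathcal C_m(0)=0$, let
$$\mathcal C_m(k)=\max\Big\{0,\ \mathcal C_m(k-1)+\frac12\log\frac{h_{m+k}(\hat\theta)}{y_{m+k}^2}-2\log L\Big\},\qquad \hat\tau_m=\min\{k:\mathcal C_m(k)\ge L\}.\tag{2.3}$$

## 3. Asymptotics

### 3.1. Asymptotics under the null

**Theorem 3.1.** *We assume that $H_0$, Assumption 2.4 and (2.2) hold. Then $P\{\hat\tau_m<n\}\to0$.*

Thus (2.3) can be run alongside either HTW scheme without changing its asymptotic size or its critical values.

### 3.2. Asymptotics under the alternative

#### 3.2.1. Detection delays after a collapse

We first introduce some notation. Let $a_i=\alpha_0\epsilon_i^2+\beta_0$ and
$$\zeta_i=\sum_{l\ge1}\prod_{t=1}^l\frac{\beta_0}{a_{i-t}},\qquad \mathbf z_i=\Big(\frac1{\alpha_0},\frac{\zeta_i}{\beta_0}\Big)^\top,\qquad \mathbf D=\operatorname{var}(\epsilon_0^2)E\mathbf z_0\mathbf z_0^\top .$$
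Since $\zeta_{i+1}=\beta_0(1+\zeta_i)/a_i$, the variable $\zeta_0$ is nondegenerate and $\mathbf D$ is nonsingular. Put
$$\kappa=\frac{(\mathbf D^{-1})_{22}^{1/2}}{2\beta_0}=\frac1{2\{\operatorname{var}(\epsilon_0^2)\operatorname{var}(\zeta_0)\}^{1/2}},$$
and let $d=d_m$ be the unique positive solution of
$$\kappa^2d^4=g_m(k^*+d).\tag{3.1}$$
Then $d$ has the order of $\max\{n^{(1-\eta)/(4-\eta)},(n^{1-\eta}k^{*\eta})^{1/4}\}$, so $d\to\infty$ and $d=O(n^{1/4})$. In Section 3.2 we suppose that
$$k^*/n\to\bar u\in[0,1),\qquad k^*/(k^*+d)\to p\in[0,1].$$

The next assumption describes a collapse relative to a time scale $N=N_m\to\infty$.

**Assumption 3.1.** One of the following holds.

(a) $\theta_A$ is fixed and $\mu>0$. In this case we set $\lambda=\infty$.

(b) $\theta_A$, which may depend on $m$, converges in $(0,\infty)^3$, and $\mu N^{1/2}/\varsigma\to\lambda\in\mathbb R$.

A fixed $\theta_A$ with $\mu=0$ satisfies (b) with $\lambda=0$. Let $X_\lambda(t)=W(t)+\lambda t$ for finite $\lambda$, let $X_\infty(t)=t$, and define
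$$Y_\lambda(t)=X_\lambda(t)-\min_{u\le t}X_\lambda(u),\qquad G_\lambda(t)=\sup\{u\le t:Y_\lambda(u)=0\},$$
$$Q_\lambda(t)=2\int_0^t(u-G_\lambda(u))\,du .$$
Thus $Q_\lambda(t)$ is the sum of the squared lengths of the excursions of $Y_\lambda$ in $[0,t]$, including the incomplete one, and $Q_\infty(t)=t^2$.

**Theorem 3.2.** *We assume that $H_A$ holds with $\gamma_0>0$, and that Assumption 3.1 holds with $N=d$.*

*(i) If $0\le\eta<1$ and $\bar u=0$, then*
$$\frac{\tau_m-k^*}{d}\Rightarrow\mathcal T=\inf\big\{t>0:Q_\lambda(t)\ge(p+(1-p)t)^{\eta/2}\big\}.$$

*(ii) If $0\le\eta<1$ and $\bar u>0$, then for every $x>0$, $P\{\tau_m>k^*+xd\}$ converges to*
$$P\Big\{\sup_{0<t\le\bar u}\frac{\|\mathbf W(t)\|^2}{t^\eta}<c,\ \ W_1^2(\bar u)+\big(W_2(\bar u)+(c\bar u^\eta)^{1/2}Q_\lambda(x)\big)^2<c\bar u^\eta\Big\}.$$

*(iii) If $1<\eta<4$, $k^*/r\to\infty$, and $d$ is defined by (3.1) with $\bar g_m$ in place of $g_m$, then*
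$$P\{\bar\tau_m>k^*+xd\}\to P\Big\{\sup_{t\ge1}\frac{\|\mathbf W(t)\|^2}{t^\eta}<c\Big\}P\{Q_\lambda(x)<1\}$$
*for every $x>0$ such that $P\{Q_\lambda(x)=1\}=0$.*

Under Assumption 3.1(a), $\mathcal T=1$. If $\mu=0$ and either $\eta=0$ or $p=1$, Brownian scaling gives
$$\frac{\tau_m-k^*}{d}\Rightarrow\Big(\sum_{i\ge1}V_i^2\Big)^{-1/2},$$
where the $V_i$ are the ranked excursion lengths of a Wiener process on $[0,1]$. They have the Poisson–Dirichlet law with parameters $(1/2,0)$ (Pitman and Yor, 1997). This limit depends neither on the parameters nor on the innovations.

The reason is that $\beta\,\partial_\beta\log h_i$ is the mean age of the observations which make up $h_i$. After a collapse, $h_i$ is dominated by the observations near the last date at which it matched the true variance. The score for $\beta$ then measures the time elapsed since that date.

As an example, take Gaussian errors and $\alpha_0=\alpha_A=0.18$, and let $\beta$ fall from the explosive value $0.9$ to $0.6$. Both values occur in the simulations of HTW, though not in the same design. By (2.1), $\mu>0$. With $\eta=0$ and $k^*=1$, Theorem 3.2 gives $\tau_m/n^{1/4}\to(c/\kappa^2)^{1/4}$ in probability, whereas Theorem 3.3 of HTW gives the order $n^{1/2}$. For their change from $0.9$ to $0.8$ one has $\mu\approx-0.06$ and $\varsigma\approx0.21$. Over twenty observations this corresponds to $\lambda\approx-1.3$, which is why we allow for the window in Assumption 3.1(b).

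When $\mu>0$, the delay can be located more precisely. Define
$$v_l=\epsilon_{\nu+l-1}^2,\qquad \xi_l=\log\frac{\beta_0}{\alpha_Av_l+\beta_A},\qquad S_j=\sum_{l=1}^j\xi_l,\qquad w_0=1,\qquad w_l=\frac{\alpha_0}{\beta_0}v_le^{-S_{l-1}}\quad(l\ge1).$$
The increments of the random walk $S_j$ have mean $\mu$ and variance $\varsigma^2$. Let
$$Z_m=\frac{\sum_{l\ge1}lw_l-\zeta_\nu}{\sum_{l\ge0}w_l}+E\zeta_0-\frac12 ,$$
whose law does not depend on $m$. Let $\hat d$ solve (3.1) with $\hat\kappa=(\hat{\mathbf D}^{-1})_{22}^{1/2}/(2\hat\beta)$ in place of $\kappa$.

**Theorem 3.3.** *We assume that $H_A$ and Assumption 3.1(a) hold, with $\gamma_0>0$, $0\le\eta<1$ and $\bar u=0$.*

*(i) If $k^*/n^{(1-\eta)/(2-\eta)}\to0$, then*
$$\tau_m-k^*=\Big\lceil\hat d+\frac{Z_m}{1-\eta(1-p)/4}+o_P(1)\Big\rceil .$$

*(ii) If $k^*/n^{(1-\eta)/(2-\eta)}\to\infty$, then $2\kappa d(\tau_m-k^*-\hat d)/\sqrt{k^*}\Rightarrow\mathcal N(0,1)$.*

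After an early collapse, therefore, the delay diverges but its fluctuations around $\hat d$ remain bounded.

#### 3.2.2. Detection delays when $\mu<0$

On the other side of the threshold the drift is linear. Let
$$\psi_l=\frac{\alpha_0\epsilon_{-l}^2}{\beta_0}\prod_{t=0}^l\frac{\beta_0}{\alpha_A\epsilon_{-t}^2+\beta_A},\qquad R^*=\sum_{l\ge0}\psi_l,\qquad M^*=\frac1{R^*}\sum_{l\ge0}l\psi_l,\tag{3.2}$$
and $\boldsymbol\Upsilon=E[(1-1/R^*)(1/\alpha_0,M^*/\beta_0)^\top]$.

**Theorem 3.4.** *We assume that $H_A$ holds with $\theta_A$ fixed, $\gamma_0>0$, $\mu<0$, $0\le\eta<1$ and $\bar u=0$. Then $\boldsymbol\Upsilon$ is finite. If $\boldsymbol\Upsilon\ne\mathbf 0$ and $\tilde d>0$ solves $\tilde d^2\boldsymbol\Upsilon^\top\mathbf D^{-1}\boldsymbol\Upsilon=g_m(k^*+\tilde d)$, then $(\tau_m-k^*)/\tilde d\to1$ in probability. If $\boldsymbol\Upsilon=\mathbf 0$ and $\tilde d^2=g_m(k^*+\tilde d)$, then $(\tau_m-k^*)/\tilde d\to\infty$ in probability.*

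Here $\tilde d$ has the order found by HTW. Even when $\gamma_A<0$, however, the drift involves neither the intercepts nor the new stationary law.

### 3.3. Optimal detection delays

By a *monitoring scheme* we mean any sequence of stopping times $T_m\in\{1,\dots,n\}$ such that $\{T_m\le k\}$ is determined by $y_0,\dots,y_{m+k}$ and $\liminf P_0\{T_m=n\}>0$, where $P_0$ is the law under $H_0$. The scheme may depend on $\theta_0$, $\theta_A$, $\sigma_0$ and $f$, but not on $k^*$.

A scheme can be fast at a few chosen dates by spending its false alarm probability there. We exclude those dates by considering
$$\mathcal K_m=\big\{1\le k<n-L^2:\ P_0\{k<T_m\le k+L^2\}\le L^3/n\big\}.$$
The probabilities in this definition sum over $k$ to at most $L^2$. Hence $\mathcal K_m$ contains all but $O(n/\log n)$ of the possible break dates.

Under Assumption 3.1(a), with $\Phi$ the standard normal distribution function, set
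$$N=2\Big(\frac{L}{\mu}\Big)^{1/2},\qquad j_n(x)=\Big\lfloor N+x\frac\varsigma\mu\Big(\frac N3\Big)^{1/2}\Big\rfloor,\qquad F(x)=\Phi(x),\qquad x\in\mathbb R.$$
Under Assumption 3.1(b), set
$$N=\Big(\frac{2L}{\varsigma}\Big)^{2/3},\qquad j_n(x)=\lfloor xN\rfloor,\qquad F(x)=P\Big\{\int_0^xY_\lambda(t)\,dt>1\Big\},\qquad x>0.$$

**Theorem 3.5.** *We assume that $H_A$ holds with $\gamma_0>0$, and that Assumptions 2.4 and 3.1 hold with $N$ as above.*

*(i) Every monitoring scheme satisfies, for all $x$,*
$$\limsup_{m\to\infty}\max_{k^*\in\mathcal K_m}P\{T_m-k^*\le j_n(x)\mid T_m>k^*\}\le F(x).$$

*(ii) The scheme (2.3) satisfies, for all $x$ and uniformly in $1\le k^*<n-L^2$,*
$$P\{\hat\tau_m-k^*\le j_n(x)\mid\hat\tau_m>k^*\}\to F(x).$$

In particular, at the threshold $\mu=0$ the optimal delay satisfies
$$\frac{\hat\tau_m-k^*}{(\log n)^{2/3}}\Rightarrow\Big(\frac\varsigma2\int_0^1|W(t)|\,dt\Big)^{-2/3}.$$
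Knowledge of both regimes and of $f$ would not improve any quantile of this limit.

Our last result shows that no other change can be detected so quickly. Let $\hat\tau_m^0$ denote (2.3) computed with $\theta_0$ in place of $\hat\theta$ and with $h_0=\sigma_0^2$.

**Theorem 3.6.** *We assume that $H_A$ and Assumption 2.4 hold, with $\theta_A$ fixed.*

*(i) If $\gamma_0\ge0$ and $\gamma_A\le\log\beta_0$, then $\hat\tau^0_m$ is a monitoring scheme, and both conclusions of Theorem 3.5 hold with $\hat\tau_m^0$ in place of $\hat\tau_m$.*

*(ii) In all other cases, for every monitoring scheme and every sequence $j_n=o(\log n)$,*
$$\max_{k^*\in\mathcal K_m}P\{T_m-k^*\le j_n\mid T_m>k^*\}\to0.$$

Thus the onset of a volatility bubble from a stationary regime always takes at least logarithmic time to detect, however explosive the new parameters are.

## 4. Conclusions and discussion

The speed at which the end of a volatility bubble can be detected is determined by the sign of $\log\beta_0-\gamma_A$. When this quantity is nonnegative, the fitted variance loses track of the true one, and each new observation tends to be more informative than the last. The score CUSUM benefits from this, but its delay remains polynomial in $n$. Adding the detector (2.3) gives the optimal limiting delay distribution at no asymptotic cost in size.

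Our results are asymptotic, and we have not examined their accuracy in finite samples. The approximations in Section 3.3 improve only with $\log n$, so in applications the drift and the threshold in (2.3) should be calibrated by simulation.

## A. Technical lemmas

Throughout, $\delta_m$ denotes a nonnegative $O_P(m^{-1/2})$ variable which does not depend on the time index and may change from line to line. The sequence $k^*$ is arbitrary, so the estimates are uniform in $k^*$. Up to time $\nu$, the observations under $H_A$ coincide with those under $H_0$. Let $\mathbf q_k=\sum_{i=m+1}^{m+k}(1-\epsilon_i^2)\mathbf z_i$.

**Lemma A.1.** *If $H_0$ and (2.2) hold, then w.h.p. $C^{-1}\le h_i(\hat\theta)/\sigma_i^2\le C$ for all $i\le m+n$. If in addition $\gamma_0>0$, then $\hat{\mathbf D}\to\mathbf D$ in probability and*
$$\Big|\frac{h_\nu(\hat\theta)}{\sigma_\nu^2}-1\Big|+\|\nabla\log h_\nu(\hat\theta)-\mathbf z_\nu\|+\max_{1\le k\le n}\frac{\|\mathbf r_{m,k}-\mathbf q_k\|}{k}\le\delta_m .$$

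*Proof.* Choose $\beta_+>\beta_0$ with $E(\beta_+/a_0)^4<1$, and let $K_i=\sum_{l\ge0}(l+1)^2\prod_{t=1}^l(\beta_+/a_{i-t})$. This sequence is stationary and ergodic, $EK_i^4<\infty$, and $K_i$ is independent of $\epsilon_i$. We have
$$h_i(\theta)=\sum_{l=0}^{i-1}\beta^l(\omega+\alpha y_{i-l-1}^2)+\beta^ih_0,\qquad 1+y_{t-1}^2\le C\sigma_t^2,\qquad \frac{\sigma_{i-l}^2}{\sigma_i^2}\le\prod_{t=1}^l\frac1{a_{i-t}} .$$
Hence, for $\beta\le\beta_+$, $h_i$ and its first two derivatives in $(\alpha,\beta)$ are bounded by $CK_i\sigma_i^2$. With $\tilde\theta=(\hat\omega,\alpha_0,\beta_0)$, the mean value theorem gives, w.h.p.,
$$|h_i(\hat\theta)-h_i(\tilde\theta)|+\|\nabla h_i(\hat\theta)-\nabla h_i(\tilde\theta)\|\le\delta_mK_i\sigma_i^2 .$$
A comparison of the two recursions shows that $C^{-1}\le h_i(\tilde\theta)/\sigma_i^2\le C$. Since $\max_{i\le2m}K_i=O_P(m^{1/4})$, the first claim follows.

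Now let $\gamma_0>0$. Up to errors bounded by $Ci^2\max(1,\beta_0)^i$, the values of $h_i$, $\alpha_0\partial_\alpha h_i$ and $\beta_0\partial_\beta h_i$ at $\tilde\theta$ are $\sigma_i^2$, $\sigma_i^2$ and $\sum_{l=1}^i\beta_0^l\sigma_{i-l}^2$. Almost surely, $\liminf i^{-1}\log\sigma_i^2\ge\gamma_0>\max(0,\log\beta_0)$. Using $\sigma_{t-1}^2/\sigma_t^2=(1-\omega_0/\sigma_t^2)/a_{t-1}$ and splitting the sum at $l=i/2$, we also get
$$0\le\zeta_i-\sum_{l=1}^i\beta_0^l\frac{\sigma_{i-l}^2}{\sigma_i^2}\le K_i\Big(\omega_0\sum_{t>i/2}\sigma_t^{-2}+(\beta_0/\beta_+)^{i/2}\Big).$$
Thus, for a constant $\rho<1$ and an a.s. finite variable $\Xi$,
$$|h_i(\hat\theta)/\sigma_i^2-1|+\|\nabla h_i(\hat\theta)/\sigma_i^2-\mathbf z_i\|\le(\delta_m+\Xi\rho^i)K_i .$$
This gives the bounds at $i=\nu$. Together with the first claim, it also gives, w.h.p. for all $i\le m+n$,
$$\|\mathbf s_i-(1-\epsilon_i^2)\mathbf z_i\|\le C(\delta_m+\Xi\rho^i)(1+\epsilon_i^2)K_i^2 .$$
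As $(1+\epsilon_i^2)K_i^2$ is square integrable, the remaining claims follow from the ergodic theorem. ∎

We record the consequences for the period before the break, which correspond to Theorem 3.1 of HTW. On the relevant ranges both boundaries are at least $ck$, while $\delta_mk=o_P(k^{1/2})$ uniformly in $k\le n$. We may therefore replace $\mathbf r_{m,k}$ by $\mathbf q_k$, a martingale with stationary ergodic increments of covariance $\mathbf D$. Doob's inequality on dyadic blocks gives
$$E\max_{k\le\varepsilon n}\frac{\|\mathbf q_k\|^2}{g_m(k)}\le C\varepsilon^{1-\eta},\qquad E\sup_{k\ge r/\varepsilon}\frac{\|\mathbf q_k\|^2}{\bar g_m(k)}\le C\varepsilon^{\eta-1}.$$
By the martingale functional central limit theorem, $\|\mathbf r_{m,k^*}\|=O_P(\sqrt{k^*})$ and
$$\Big(\max_{k\le k^*}\frac{\mathcal D_m(k)}{g_m(k)},\ \frac{\mathbf D^{-1/2}\mathbf r_{m,k^*}}{\sqrt n}\Big)\Rightarrow\Big(\sup_{0<t\le\bar u}\frac{\|\mathbf W(t)\|^2}{ct^\eta},\ \mathbf W(\bar u)\Big),\tag{A.1}$$
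where the limit is zero if $\bar u=0$. Likewise, if $k^*/r\to\infty$,
$$\max_{r\le k\le k^*}\frac{\mathcal D_m(k)}{\bar g_m(k)}\Rightarrow\sup_{t\ge1}\frac{\|\mathbf W(t)\|^2}{ct^\eta}.\tag{A.2}$$

For the period after the break, define
$$\hat R_j=\frac{h_{\nu+j}(\hat\theta)}{\sigma_{\nu+j}^2},\qquad \hat A_j=\hat\alpha\,\partial_\alpha\log h_{\nu+j}(\hat\theta),\qquad \hat M_j=\hat\beta\,\partial_\beta\log h_{\nu+j}(\hat\theta),$$
so that
$$\mathbf p_j:=\mathbf r_{m,k^*+j}-\mathbf r_{m,k^*}=\sum_{l=1}^j\Big(1-\frac{v_{l+1}}{\hat R_l}\Big)\Big(\frac{\hat A_l}{\hat\alpha},\frac{\hat M_l}{\hat\beta}\Big)^\top .\tag{A.3}$$
Let $R_j^0$ be $\hat R_j$ computed with $\theta_0$ and $h_0=\sigma_0^2$, so that $R_0^0=1$. Finally, let $R_j=e^{S_j}\sum_{l=0}^jw_l$. It satisfies
$$R_0=1,\qquad R_j=\frac{\alpha_0v_j+\beta_0R_{j-1}}{\alpha_Av_j+\beta_A}.\tag{A.4}$$

**Lemma A.2.** *We assume that $H_A$ holds, with $\theta_A$ in a compact subset of $(0,\infty)^3$.*

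*(i) If $\gamma_0>0$, there are $\hat w_l>0$ such that, for $0\le j\le n$,*
$$\hat M_j=\frac{\hat M_0\hat w_0+\sum_{l=0}^j(j-l)\hat w_l}{\sum_{l=0}^j\hat w_l},\tag{A.5}$$
$$|\log(\hat w_j/w_j)|+|\log(\hat R_j/R_j)|\le\delta_m(j+1),\qquad |\hat M_0-\zeta_\nu|+|\hat A_j-1|\le\delta_m .$$

*(ii) If $\gamma_0\ge0$, then $\max_{j\le L^2}|\log(R_j^0/R_j)|=o_P(1)$.*

*(iii) Under Assumption 3.1, $\inf_jR_j^0\ge1/C$ for large $m$. If also $\gamma_0>0$, then $\inf_j\hat R_j\ge1/C$ w.h.p.*

*Proof.* (i) We have $\sigma_{\nu+l}^2\ge\beta_A^l\sigma_\nu^2$, $n=o(m)$ and $\max_{l\le n+1}|\log v_l|=o_P(\sqrt n)$. Hence w.h.p. both $\sigma_{\nu+l}^2$ and $y_{\nu+l}^2$ exceed $e^{\gamma_0m/2}$ for all $0\le l\le n$. The intercepts therefore cause relative errors of order $ne^{-\gamma_0m/2}$ at most. In particular, up to such an error,
$$\sigma_{\nu+j}^2=\sigma_\nu^2\beta_0^je^{-S_j}.$$
Put $\hat w_0=\hat R_0$ and $\hat w_l=\hat\beta^{-l}(\hat\omega+\hat\alpha y_{\nu+l-1}^2)/\sigma_\nu^2$. From
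$$h_{\nu+j}(\theta)=\beta^jh_\nu(\theta)+\sum_{l=1}^j\beta^{j-l}(\omega+\alpha y_{\nu+l-1}^2)$$
we obtain $h_{\nu+j}(\hat\theta)=\hat\beta^j\sigma_\nu^2\sum_{l\le j}\hat w_l$ and, on differentiating, (A.5). The same formula shows that $\hat A_j$ is a weighted average of $\hat A_0$ and of the ratios $\hat\alpha y_{\nu+l-1}^2/(\hat\omega+\hat\alpha y_{\nu+l-1}^2)$. For $l\ge1$, $\hat w_l/w_l$ equals $(\hat\alpha/\alpha_0)(\beta_0/\hat\beta)^l$ up to the error above. The bounds now follow from (2.2) and Lemma A.1.

(ii) We have $\log\sigma_\nu^2\ge\log\omega_0+\max_{l<m}\sum_{t=1}^l\log a_{\nu-t}$. By Donsker's theorem, this exceeds $m^{1/3}$ w.h.p. Since $L^2=o(m^{1/3})$, the argument of (i) applies for $j\le L^2$, with no estimation error.

(iii) Since $\gamma_A>\log\beta_A$, the limit of $\beta_A$ is strictly smaller than $\beta_0$. If $\beta\ge\beta_A$ and $0<\varepsilon\le\min(\omega/\omega_A,\alpha/\alpha_A)$, the two recursions preserve the inequality $h_i(\theta)\ge\varepsilon\sigma_i^2$ for $i\ge\nu$. It remains to note that $R_0^0=1$, and that $\hat R_0\to1$ and $\hat\beta\to\beta_0$ in probability. ∎

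Under Assumption 3.1, put $b_N=\mu N$ in case (a) and $b_N=\varsigma\sqrt N$ in case (b). Since $|\xi_l|\le C+\log(1+v_l)$, the law of large numbers in case (a) and Donsker's theorem for arrays in case (b) give
$$S_{\lfloor Nt\rfloor}/b_N\Rightarrow X_\lambda(t)\quad\text{uniformly on compact sets.}\tag{A.6}$$
Moreover $|\log w_l+S_l|\le C+|\log v_l|$, and $\log v_l$ is square integrable. Thus, for each $T$,
$$\max_{l\le NT}|\log w_l+S_l|+\max_{j\le NT}\Big|\log R_j-S_j+\min_{0\le l\le j}S_l\Big|=o_P(\sqrt N).\tag{A.7}$$

**Lemma A.3.** *We assume that $H_A$ and Assumption 3.1 hold, with $\gamma_0>0$ and $N=o(n)$. Then $\max_{1\le j\le n}\|\mathbf p_j\|/j^2=O_P(1)$ and*
$$N^{-2}\mathbf p_{\lfloor Nt\rfloor}\Rightarrow\big(0,\ Q_\lambda(t)/(2\beta_0)\big)^\top$$
*uniformly on compact sets. The convergence is joint with (A.1) or (A.2), with $Q_\lambda$ independent of $\mathbf W$.*

*Proof.* By (A.5), $0\le\hat M_l\le\hat M_0+l$. The first claim follows from (A.3), Lemma A.2(iii) and the strong law for the $v_l$.

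Fix $T$. Since $\delta_mN=o_P(\sqrt N)$, (A.7) also holds for $\hat w_l$ and $\hat R_j$. By Skorokhod's representation we may suppose that this relation, (A.6), $\hat M_0/N\to0$ and $\hat\beta\to\beta_0$ hold almost surely, and that eventually $\inf_j\hat R_j\ge1/C$.

For fixed $t>0$, a.s. $X_\lambda$ attains its minimum on $[0,t]$ only at $G_\lambda(t)$, and $Y_\lambda(t)>0$. By Fubini's theorem, a.s. this is true for almost every $t\le T$. Take such a $t$ and $\varepsilon>0$. The indices with $|l/N-G_\lambda(t)|>\varepsilon$ eventually account for a fraction at most $(NT+1)e^{-\varepsilon'b_N}$ of $\sum_{l\le Nt}\hat w_l$, where $\varepsilon'>0$ depends on the path. Hence, by (A.5) and (A.7),
$$\hat M_{\lfloor Nt\rfloor}/N\to t-G_\lambda(t),\qquad \hat R_{\lfloor Nt\rfloor}\to\infty .$$
Bounded convergence gives $N^{-2}\sum_{l\le Nt}\hat M_l\to Q_\lambda(t)/2$ uniformly on $[0,T]$, and $N^{-1}\sum_{l\le NT}\hat R_l^{-2}\to0$. By the Cauchy–Schwarz inequality,
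$$\frac1{N^2}\sum_{l\le NT}\frac{v_{l+1}\hat M_l}{\hat R_l}\le\Big(T+\frac{\hat M_0}{N}\Big)\Big(\frac1N\sum_{l\le NT}v_{l+1}^2\Big)^{1/2}\Big(\frac1N\sum_{l\le NT}\hat R_l^{-2}\Big)^{1/2}=o_P(1).$$
The first coordinate of (A.3) is $O_P(N)$. This proves the convergence, jointly with (A.6). Independence holds because $(S_j-S_1)_{j\ge1}$ is independent of $(\mathbf q_k)_{k\le k^*}$. ∎

**Lemma A.4.** *We assume that Assumption 3.1 holds, with $N$, $j=j_n(x)$ and $F$ as in Section 3.3. Let $\mathcal A_j=\frac12\sum_{l=1}^j\log R_l$. For all events $B_m\in\sigma(\epsilon_i,i\le\nu)$ and all variables $\Delta_m=o_P(j^{3/2})$,*
$$P(B_m\cap\{\mathcal A_j+\Delta_m\ge L\})=P(B_m)F(x)+o(1).$$

*Proof.* In case (a), $1\le\sum_{l\ge0}w_l<\infty$, so $\log R_l=S_l+O_P(1)$ uniformly in $l$. Therefore
$$\mathcal A_j=\frac{\mu j^2}4+\frac12\sum_{l=2}^j(j-l+1)(\xi_l-\mu)+O_P(j).$$
The middle term is independent of $B_m$. Divided by $\varsigma(j^3/12)^{1/2}$, it is asymptotically standard normal. Since $\mu j^2/4-L=(x+o(1))\varsigma(j^3/12)^{1/2}$, the claim follows.

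In case (b), $L=\varsigma N^{3/2}/2$. By (A.6) and (A.7), $(\mathcal A_j+\Delta_m)/L$ differs by $o_P(1)$ from a function of $\xi_2,\xi_3,\dots$ which converges in distribution to $\int_0^xY_\lambda(t)dt$. This limit has no atoms. For $\lambda=0$ it is distributed as $x^{3/2}\int_0^1|W(t)|dt$, which has a density (Takács, 1993), and the Cameron–Martin theorem covers the other values of $\lambda$. ∎

**Lemma A.5.** *We assume that $H_A$ holds with $\theta_A$ fixed. Then $ER_l^{-2}$ and $E(R_l^0)^{-2}$ are bounded uniformly in $l$ and $\nu$. If $\gamma_0<0$ or $\mu<0$, so is $E\log^+R_l^0$.*

*Proof.* We have
$$R_l^0=\frac{\omega_0+\sigma_{\nu+l-1}^2(\alpha_0v_l+\beta_0R_{l-1}^0)}{\omega_A+\sigma_{\nu+l-1}^2(\alpha_Av_l+\beta_A)},$$
where $v_l$ is independent of $R_{l-1}^0$. For every $\varepsilon>0$ this gives
$$\frac1{R_l^0}\le C_\varepsilon+\frac{\beta_A}{\beta_0}\frac{1\{v_l\le\varepsilon\}}{R_{l-1}^0},\qquad R_l^0\le C+e^{\xi_l}R_{l-1}^0 .$$
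Choose $\varepsilon$ with $(\beta_A/\beta_0)P\{v_1\le\varepsilon\}^{1/2}\le1/2$. Minkowski's inequality then bounds $E(R_l^0)^{-2}$, and the same argument applies to (A.4).

If $\mu<0$, then $Ee^{t\xi_1}<1$ for some $t\in(0,1)$, and so $E(R_l^0)^t$ is bounded.

If $\mu\ge0$ and $\gamma_0<0$, then $\gamma_A\le\log\beta_0<\gamma_0<0$. For small $t>0$, $E(\alpha\epsilon_0^2+\beta)^t<1$ under both regimes, so $E\sigma_i^{2t}$ is bounded. Since $\beta_0<1$, $Eh_i^t(\theta_0)$ is bounded as well. Finally, $R_l^0\le h_{\nu+l}(\theta_0)/\omega_A$ for $l\ge1$. ∎

## B. Proofs

**Proof of Theorem 3.1.** By Lemma A.1, w.h.p. all the increments in (2.3) are bounded above by the i.i.d. variables $\chi_k=C-\log|\epsilon_{m+k}|-2\log L$. Let $t=1-1/L$. Assumption 2.4 gives $E|\epsilon_0|^{-t}\le1+2c_2L$, whence $\varphi:=Ee^{t\chi_1}=O(1/L)$. Now $\mathcal C_m(k)$ is the largest sum of increments over a possibly empty interval ending at $k$. Markov's inequality and a union bound over the intervals yield
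$$P\{\hat\tau_m<n\}\le ne^{-tL}\sum_{l\ge1}\varphi^l+o(1)=\frac{e\varphi}{1-\varphi}+o(1)\to0 .$$
In the same way,
$$P\{\mathcal C_m(k^*)>0\}\le\varphi/(1-\varphi)+o(1)\to0.\tag{B.1}$$
∎

**Proof of Theorem 3.2.** (i) By (A.1), $\tau_m>k^*$ w.h.p. and $\|\mathbf r_{m,k^*}\|^2=o_P(g_m(k^*))$. By (3.1),
$$g_m^{1/2}(k^*+j)=\kappa d^2\Big(\frac{k^*+j}{k^*+d}\Big)^{\eta/2},$$
which is at least $\kappa d^2(j/d)^{\eta/2}$ for $j\le d$. The first claim of Lemma A.3 thus gives, for $\varepsilon<1$,
$$\max_{j\le\varepsilon d}\Big(\frac{\mathcal D_m(k^*+j)}{g_m(k^*+j)}\Big)^{1/2}\le o_P(1)+\varepsilon^{2-\eta/2}O_P(1),$$
where the $O_P(1)$ term does not depend on $\varepsilon$. Let $b(t)=(p+(1-p)t)^{\eta/2}$. By the second claim of the lemma, uniformly on $[\varepsilon,T]$,
$$\Big(\frac{\mathcal D_m(k^*+\lfloor dt\rfloor)}{g_m(k^*+\lfloor dt\rfloor)}\Big)^{1/2}\Rightarrow\frac{Q_\lambda(t)}{b(t)} .$$
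The result follows from the continuous mapping theorem once we show that a.s. $1\le\mathcal T<\infty$ and $Q_\lambda>b$ immediately after $\mathcal T$.

We have $Q_\lambda(t)\le t^2<b(t)$ on $(0,1)$, so $\mathcal T\ge1$. Restarting the reflection at integer times can only decrease $u-G_\lambda(u)$. Hence $Q_\lambda(k)$ dominates a sum of $k$ i.i.d. copies of $Q_\lambda(1)>0$, and since $b(t)=o(t)$ we get $\mathcal T<\infty$.

If $b$ is constant, the crossing is strict because $Q_\lambda$ is strictly increasing. Otherwise $b$ is concave with $b'>0$. If $Y_\lambda(t)=0$ for some $0<t<\mathcal T$, then
$$(\mathcal T-t)^2\ge Q_\lambda(\mathcal T)-Q_\lambda(t)>b(\mathcal T)-b(t)\ge b'(\mathcal T)(\mathcal T-t).$$
So $Y_\lambda$ has no zeros in some open interval with right endpoint $\mathcal T$. Consequently, for some rational $q$, $\mathcal T$ is the first root $t_q>q$ of
$$Q_\lambda(G_\lambda(q))+(t-G_\lambda(q))^2=b(t).$$
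This root is determined by the path up to time $q$, so $Y_\lambda(t_q)>0$ a.s. by the Markov property. Thus $\mathcal T$ is interior to an excursion. There $Q_\lambda-b$ is convex, negative before $\mathcal T$ and zero at $\mathcal T$. It is therefore positive just after $\mathcal T$.

(ii) Now $p=1$ and $\kappa d^2/\sqrt n\to(c\bar u^\eta)^{1/2}$. We use (A.1) and Lemma A.3, and rotate $\mathbf W$ so that $\mathbf D^{-1/2}(0,1)^\top$ points along the second axis. Jointly with (A.1) and uniformly on $[0,x]$,
$$n^{-1}\mathcal D_m(k^*+\lfloor dt\rfloor)\Rightarrow W_1^2(\bar u)+\big(W_2(\bar u)+(c\bar u^\eta)^{1/2}Q_\lambda(t)\big)^2,$$
while $n^{-1}g_m(k^*+dt)\to c\bar u^\eta$. The limit is a convex function of the increasing quantity $Q_\lambda(t)$, so its maximum is attained at $t=0$ or at $t=x$. The value at $t=0$ is accounted for by the supremum in (A.1). Both this supremum and the value at $t=x$ have continuous distributions, and the claim follows.

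(iii) Since $\bar g_m(k^*)/k^{*4}=cr^{-3}(k^*/r)^{\eta-4}\to0$, we have $d=o(k^*)$. Since $\bar g_m(k^*)/k^*=c(k^*/r)^{\eta-1}\to\infty$, we have $d\to\infty$ and $\|\mathbf r_{m,k^*}\|=o_P(d^2)$. By Lemma A.3, $\mathcal D_m(k^*+\lfloor dt\rfloor)/\bar g_m(k^*+\lfloor dt\rfloor)\Rightarrow Q_\lambda^2(t)$ uniformly on $[0,x]$. This holds jointly with (A.2), with independent limits. ∎

**Proof of Theorem 3.3.** Let $Z'=Z_m-E\zeta_0+1/2$. By the strong law, $w_l+e^{-S_l}\le O_P(1)e^{-\mu l/2}$ uniformly in $l$. Lemma A.2 then gives $\sum_{l\le n}(l+1)|\hat w_l-w_l|=o_P(1)$. Hence, uniformly in $j\le n$,
$$\hat M_j=j-Z'+o_P(1)+O_P(e^{-\mu j/4}),\qquad 1/\hat R_j=O_P(e^{-\mu j/4}).$$
By (A.3), uniformly in $j\le2d$,
$$\mathbf p_j=\Big(\frac j{\alpha_0},\ \frac{j^2+j-2Z'j}{2\hat\beta}\Big)^\top+o_P(d).$$

Let $J=\tau_m-k^*$. Theorem 3.2 gives $J/d\to1$ in probability, and $\hat\kappa\to\kappa$ gives $\hat d/d\to1$ in probability. Take $j\in\{J-1,J\}$. Then $\mathbf r_{m,k^*+j}$ is the vector $(0,j^2/(2\hat\beta))^\top$ plus a perturbation of size $O_P(d+\sqrt{k^*})=o_P(d^2)$. We expand the norm $(\mathbf x^\top\hat{\mathbf D}^{-1}\mathbf x)^{1/2}$ to first order around this vector, and use $(\mathbf D^{-1})_{12}/(\mathbf D^{-1})_{22}=-\alpha_0E\zeta_0/\beta_0$. This yields
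$$\mathcal D_m^{1/2}(k^*+j)=\hat\kappa j^2-2\kappa dZ_m+U_m+o_P(d+\sqrt{k^*}),\qquad U_m=\frac{(\mathbf D^{-1}\mathbf q_{k^*})_2}{(\mathbf D^{-1})_{22}^{1/2}} .$$
Here $EU_m^2=k^*$, and $U_m/\sqrt{k^*}\Rightarrow\mathcal N(0,1)$ if $k^*\to\infty$. By the mean value theorem,
$$\hat\kappa j^2-g_m^{1/2}(k^*+j)=2\kappa d\{1-\eta(1-p)/4+o_P(1)\}(j-\hat d).$$
The detector is below the boundary at $j=J-1$, and it is not below it at $j=J$. Therefore
$$J=\Big\lceil\hat d+\frac{Z_m-U_m/(2\kappa d)}{1-\eta(1-p)/4}+o_P\big(1+\sqrt{k^*}/d\big)\Big\rceil .$$
By (3.1), $k^*/d^2\to0$ in case (i), whereas $k^*/d^2\to\infty$ and $p=1$ in case (ii). ∎

**Proof of Theorem 3.4.** Choose $t\in(0,1)$ and $\rho>1$ with $\rho^tEe^{t\xi_1}<1$. Then $E(\sum_l\rho^l\psi_l)^t<\infty$, so the series in (3.2) converge. Let $(R_j^*,M_j^*)$ be the stationary ergodic sequence obtained from (3.2) on replacing $\epsilon_{-l}^2$ by $v_{j-l}$. Let $M_j$ be given by (A.5) with $w_l$ and $\zeta_\nu$ in place of $\hat w_l$ and $\hat M_0$. The joint law of these sequences does not depend on $m$.

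Both $(R_j,M_j)$ and $(R_j^*,M_j^*)$ satisfy (A.4) and $R_jM_j=e^{\xi_j}R_{j-1}(M_{j-1}+1)$. Hence
$$R_j-R_j^*=e^{S_j}(1-R_0^*),\qquad R_jM_j-R_j^*M_j^*=e^{S_j}\{\zeta_\nu-R_0^*M_0^*+j(1-R_0^*)\},$$
and a.s. both differences vanish exponentially fast.

Lemma A.5 and Fatou's lemma give $E(R^*)^{-2}<\infty$. By Jensen's inequality, $M^*\log\rho\le\log(\sum_l\rho^l\psi_l)-\log R^*$, so $EM^{*2}<\infty$. Thus $\boldsymbol\Upsilon$ is finite, and $v_j+M_j^*+1/R_j^*=o(j)$ a.s. By the ergodic theorem,
$$\frac1j\sum_{l=1}^j\Big(1-\frac{v_{l+1}}{R_l}\Big)\Big(\frac1{\alpha_0},\frac{M_l}{\beta_0}\Big)^\top\to\boldsymbol\Upsilon,\qquad \frac1j\sum_{l=1}^j\Big(1+\frac{v_{l+1}}{R_l}\Big)(1+M_l)=O(1)\quad\text{a.s.}$$

Fix $T$. Since $\tilde d=O(\sqrt n)=o(\sqrt m)$, Lemma A.2 shows that $\hat R_j/R_j$, $\hat M_j/M_j$ and $\hat A_j$ tend to one in probability, uniformly in $j\le T\tilde d$. On this range, therefore,
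$$\max_j\|\mathbf p_j-j\boldsymbol\Upsilon\|=o_P(\tilde d),\qquad \max_j\|\mathbf p_j\|/j=O_P(1).$$
Pass to a subsequence along which $k^*/(k^*+\tilde d)$ converges, and define $b$ with this limit in place of $p$. As in the proof of Theorem 3.2(i), an alarm before $k^*+\varepsilon\tilde d$ has limiting probability which vanishes with $\varepsilon$. On $[\varepsilon,T]$, the ratio $(\mathcal D_m/g_m)^{1/2}$ at $k^*+\lfloor\tilde dt\rfloor$ converges uniformly to $t/b(t)$ if $\boldsymbol\Upsilon\ne\mathbf 0$, and to zero otherwise. The function $t/b(t)$ is strictly increasing and equals one at $t=1$, which completes the proof. ∎

**Proof of Theorem 3.5.** Write $j=j_n(x)$. For large $m$, $C^{-1}L^{1/2}\le j\le L^2$. It suffices to argue along an arbitrary sequence $k^*$ in the stated range.

(i) The log likelihood ratio of $H_A$ against $H_0$, based on $y_0,\dots,y_{\nu+j}$, is
$$\Lambda_j=\sum_{l=1}^j\Big\{\frac12\log R_l^0+\log f(\epsilon_{\nu+l})-\log f\Big(\epsilon_{\nu+l}/\sqrt{R_l^0}\Big)\Big\}.$$
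By Assumption 2.4,
$$\Lambda_j\le\sum_{l=1}^j\Big\{\frac12\log R_l^0+C+\frac{c_1v_{l+1}}{R_l^0}\Big\}.\tag{B.2}$$
Let $B_m=\{T_m>k^*\}$. This event has the same probability under both hypotheses, so $\liminf P(B_m)>0$. For $k^*\in\mathcal K_m$, a change of measure on the event $\{\Lambda_j<L-4\log L\}$ gives
$$\begin{aligned}P\{k^*<T_m\le k^*+j\}&\le nL^{-4}P_0\{k^*<T_m\le k^*+j\}+P(B_m\cap\{\Lambda_j\ge L-4\log L\})\\&\le L^{-1}+P(B_m\cap\{\Lambda_j\ge L-4\log L\}).\end{aligned}\tag{B.3}$$
By (B.2) and Lemma A.2(ii)–(iii), $\Lambda_j\le\mathcal A_j+O_P(j)$. Lemma A.4 now bounds (B.3) by $P(B_m)F(x)+o(1)$.

(ii) By Theorem 3.1 and (B.1), w.h.p. $\hat\tau_m>k^*$ and $\mathcal C_m(k^*)=0$. The increment in (2.3) at time $k^*+l$ is $\frac12\log\hat R_l-\log|\epsilon_{\nu+l}|-2\log L$. On the event just described, $\max_{l\le j}\mathcal C_m(k^*+l)$ lies between the sum of these $j$ increments and the sum of their positive parts. By Lemma A.2, w.h.p. $\hat R_l\ge1/C$ for all $l$, and $\sum_{l\le j}|\log(\hat R_l/R_l)|=o_P(1)$. Therefore
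$$\max_{l\le j}\mathcal C_m(k^*+l)=\mathcal A_j+O_P(j\log L).$$
Since $j\log L=o(j^{3/2})$, Lemma A.4 completes the proof. ∎

**Proof of Theorem 3.6.** (i) Under $H_0$ the residuals used by $\hat\tau_m^0$ are the $\epsilon_i$, so Theorem 3.1 and (B.1) hold for this scheme whatever the value of $\gamma_0$. The proof of Theorem 3.5 then applies with $R_l^0$ in place of $\hat R_l$. In that form it uses only Lemma A.4 and the statements on $R_l^0$ in Lemma A.2(ii)–(iii), which hold for $\gamma_0\ge0$.

(ii) Here $\gamma_0<0$ or $\mu<0$. By (B.2), Lemma A.5 and the independence of $v_{l+1}$ and $R_l^0$, we have $E\Lambda_j^+\le Cj$ uniformly in $k^*$. Markov's inequality in (B.3) gives, uniformly in $k^*\in\mathcal K_m$,
$$P\{k^*<T_m\le k^*+j_n\}\le\frac1L+\frac{Cj_n}{L-4\log L}\to0 .$$
Since $P\{T_m>k^*\}\ge P_0\{T_m=n\}$ is bounded away from zero, the result follows. ∎
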